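# How far a complex shift can displace a localized eigenvalue: a trichotomy in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ovall and Reid search for eigenvectors of a selfadjoint elliptic operator $\mathcal L$ that are localized in a region $R$ by computing eigenvalues of $\mathcal L+is\chi_R$. We study the worst case of this approach for Dirichlet Sturm–Liouville operators on an interval, with $R$ a finite union of intervals. Suppose an eigenvector for $\lambda$ has small relative norm $\delta$ outside $R$. Over all coefficients, the worst-case distance from $\lambda+is$ to the shifted spectrum is of order $s\delta$ when $R$ is an interval at one end of the domain. It is of order $s\sqrt\delta$ when $R$ consists of an interval at each end. For every other such $R$ it is at least $s$, however small $\delta$ is. The upper bounds need no assumption on $s$ or on spectral gaps. The lower bounds come from piecewise constant potentials tuned to the given $s$.

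## 1. Introduction

We consider the eigenvalue problem
$$\mathcal L\psi=-(A\psi')'+V\psi=\lambda\psi\ \text{ in }\Omega=(0,1),\qquad \psi(0)=\psi(1)=0,$$
where $A>0$, $V\ge0$ and $A,1/A,V\in L^\infty(\Omega)$. Throughout, $R\ne\Omega$ is a nonempty finite union of open subintervals with disjoint closures. As in [10], localization in $R$ is measured by
$$\delta(v,R)=\frac{\|v\|_{L^2(\Omega\setminus R)}}{\|v\|_{L^2(\Omega)}},\qquad \tau(v,R)=\frac{\|v\|_{L^2(R)}}{\|v\|_{L^2(\Omega)}}.$$

To find the eigenvectors with $\delta(\psi,R)\le\delta^*$, Ovall and Reid [10] choose $s>0$ and compute the eigenvalues of $\mathcal L_s=\mathcal L+is\chi_R$ near a segment of the line $\Im\mu=s$. If there are none, their algorithm reports that no such eigenvector exists in the corresponding range. This step rests on the estimate
$$\operatorname{dist}(\lambda+is,\operatorname{Spec}(\mathcal L_s))\le s\,\delta(\psi,R).\tag{1}$$
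Theorem 2.2 of the arXiv version of [10] asserts (1) for every $s$. Its proof treats $\mathcal L_s$ as normal, which it is not, because $\chi_R$ does not commute with $\mathcal L$. The journal version, as described in [3], requires that $s$ not be too large.

The closest later result is due to Darrow and Ovall [3, Theorem 2.5]. For a simple eigenvalue at distance $d>2s$ from the rest of $\operatorname{Spec}(\mathcal L)$, they bound the left side of (1) by $s\,\delta(\psi,R)^2/(1-2s/d)$. The gap $d$ is usually unknown and may be tiny. It is about $3.6\times10^{-16}$ in [10, Example 2.9].

Gap-free ways of passing from an approximate eigenvector to an eigenvalue lose a factor that grows with the problem. For $n\times n$ matrices, Davies and Simon [4] obtain the factor $\cot(\pi/4n)$. The semiclassical results of Tang and Zworski [13] and Stefanov [12] lose a power of the semiclassical parameter. Marletta and Naboko [9] and Colbrook and Marletta [1] show that dissipative barriers hide no spectrum in the limit of growing domain truncations, which is a different question.

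We ask what can replace (1) when nothing is known about the operator:

> **(Q)** Given $R$ and $\delta^*$, how large is
> $$\omega(\delta^*,R)=\sup\ \operatorname{dist}(\lambda+is,\operatorname{Spec}(\mathcal L_s))/s,$$
> where the supremum is over all $A$, $V$ and eigenpairs with $\delta(\psi,R)\le\delta^*$?

Multiplying $\mathcal L$ by a constant shows that $\omega$ does not depend on $s$. Estimate (1) would say that $\omega\le\delta^*$. The true behavior is governed by how $R$ sits in $\Omega$.

**Theorem 1.1.**

**(a)** If $R=(0,a)$ or $R=(a,1)$, then
$$\delta^*(1-2\delta^*)\le\omega(\delta^*,R)\le4\delta^*\qquad\text{for }0<\delta^*\le1/10.$$

**(b)** If $R=(0,a)\cup(b,1)$ with $a<b$, then
$$\sqrt{\delta^*/30}\le\omega(\delta^*,R)\le152\sqrt{\delta^*}\qquad\text{for }0<\delta^*\le10^{-5}.$$
The lower bound holds for all $\delta^*\le3/40$.

**(c)** In all remaining cases, that is, when $\Omega\setminus R$ is disconnected, $\omega(\delta^*,R)\ge1$ for every $\delta^*>0$. More precisely, for every $\eta\in(0,1)$ there is an operator with an eigenpair $(\lambda,\psi)$ such that $\delta(\psi,R)<\eta$, while every $\mu\in\operatorname{Spec}(\mathcal L_s)$ with $|\Re\mu-\lambda|\le s/\eta$ has $\Im\mu<\eta s$.

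For each given $s>0$, all the lower bounds hold already for $A=1$ and piecewise constant $V$.

All three geometries occur in the one-dimensional illustrations of [10], where $R$ is $(0,1/4)$, $(0,1/4)\cup(3/4,1)$ and $(1/2,3/4)$. In the first, (1) holds for small $\delta$ and every $s$ up to a factor of $4$, and the quadratic rate of [3] cannot hold without a gap. In the second, the exponent in (1) must be halved. In the third, an arbitrarily well localized eigenvector can be missed altogether.

Section 2 contains the upper bounds. Section 3 reduces the construction of potentials to a problem about polynomials. Section 4 solves that problem in the three cases, completing the proof of Theorem 1.1. Section 5 discusses what remains open.

## 2. Theoretical Results

Fix an eigenpair $(\lambda,\psi)$ with $\psi$ real and normalized. Write $\delta=\delta(\psi,R)$ and $\tau=\tau(\psi,R)$, and set
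$$\chi=\chi_{\Omega\setminus R},\qquad \mathcal H=(\lambda-\mathcal L)/s,\qquad \mathcal K=\mathcal H+i\chi=(\lambda+is-\mathcal L_s)/s.$$
The quantity in (Q) is $\operatorname{dist}(0,\operatorname{Spec}(\mathcal K))$. An eigenpair $(z,\phi)$ of $\mathcal K$ has $\Im z=\delta(\phi,R)^2\in(0,1)$. It satisfies $\mathcal H\phi=z\phi$ in $R$ and $\mathcal H\phi=(z-i)\phi$ outside $R$.

For a solution of the differential equation $\mathcal Hu=\zeta u$, put $p=Au'/s$. With a dot denoting $\partial_\zeta$, direct computation gives
$$(\Im\,p\bar u)'=\Im\zeta\,|u|^2,\qquad(\dot pu-p\dot u)'=u^2.\tag{2}$$
We write $f^\#(z)=\overline{f(\bar z)}$. The Green function $G(z,w)=\log|(z-\bar w)/(z-w)|$ of the upper half-plane $\mathbb C_+$ satisfies
$$G(z,w)\le\frac{2\,\Im z\,\Im w}{|z-w|^2},\qquad G(iY,w)\ge\frac{2Y\,\Im w}{Y^2+|w|^2}\quad(Y>0).\tag{3}$$

Our first result is suggested by the Bode–Fano limit on impedance matching [5]. Keeping the eigenvalues of $\mathcal K$ away from $0$ requires a very accurate match between the Weyl functions on the two sides of the interface, and analyticity limits that accuracy. We allow a general boundary condition for later use.

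**Theorem 2.1.** Let $R=(0,a)$ in the domain $(0,b)$, $a<b$, with the Dirichlet condition at $0$ and any real (Dirichlet or Robin) condition at $b$. Then $r=\operatorname{dist}(0,\operatorname{Spec}(\mathcal K))$ satisfies
$$\tanh(\pi r/2)\le\sqrt{28}\,\delta/\tau.$$
In particular, $r\le4\delta$ if $\delta\le1/10$.

*Proof.* Let $m(z)$ be the value of $p/u$ at $a$ for the solution of $\mathcal Hu=zu$ that satisfies the condition at $0$. Let $\ell(z)$ be the same value for the solution of $\mathcal Hu=(z-i)u$ that satisfies the condition at $b$. By (2), $\Im m>0$ for $\Im z>0$, and $\Im\ell>0$ for $\Im z<1$. Define the meromorphic functions
$$\Theta=\frac{m-\ell(0)}{m-\overline{\ell(0)}},\qquad g=\frac{\ell-\ell(0)}{\ell-\overline{\ell(0)}}.$$
Then $|\Theta|\le1$ for $\Im z\ge0$ and $|g|\le1$ for $\Im z\le1$, with equality on the respective boundary lines. The eigenvalues of $\mathcal K$ are the solutions of $\Theta=g$. The solutions defining $m(0)$ and $\ell(i)$ may both be taken to be $\psi$, so (2) gives
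$$|\Theta'(0)|=\kappa\,\tau^2/\delta^2,\qquad\text{where }\kappa=|g'(i)|.\tag{4}$$
Since $g(0)=0$, the Schwarz lemma gives $|g(z)|\le|z/(z-2i)|$. Hence $|g'(0)|\le1/2$, $|g(i/2)|\le1/3$ and $\kappa\ge2$.

We first find a point at which the match is poor:
$$|\Theta(iy_0)-g(iy_0)|\ge1/7\quad\text{for some }y_0\in[1/2,\,1-1/(7\kappa)].\tag{5}$$
If $|\Theta(i/2)|\ge1/2$, take $y_0=1/2$. Otherwise the Schwarz–Pick lemma gives $|\Theta(iy)|\le5/7$ for $1/2\le y\le1$. Julia's lemma at the boundary point $i$ states that
$$\frac{|g(i)-g(z)|^2}{1-|g(z)|^2}\le\frac\kappa2\,\frac{|z-i|^2}{1-\Im z}.$$
Thus $|g(iy)|\ge1-\kappa(1-y)$, and $y_0=1-1/(7\kappa)$ satisfies (5).

On the strip $0\le y\le1$, with $z=x+iy$, consider
$$U=\frac{\Theta-g}{1-g^\#\Theta},\qquad h=2\cosh x\,\sin y-\log|U|.$$
Because $|g^\#(z)|\le|z/(z+2i)|$, the function $U$ is analytic there and $|U|\le|z+2i|^2/(1+y)$. On $y=0$ we have $|U|=1$, so $h=0$. On $y=1$,
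$$\log|U|\le\log\frac{9+x^2}{2}\le2\sin(1)\cosh x.$$
By the Phragmén–Lindelöf principle, the superharmonic function $h$ is nonnegative. The bound $|g'(0)|\le1/2$ and (5) give
$$\partial_yh(0)\ge|\Theta'(0)|+1,\qquad h(iy_0)\le2\sin1+\log(28/3)<4.\tag{6}$$

Transplant $h$ to $\mathbb C_+$ by $w=\tanh(\pi z/2)$. The resulting function $\tilde h$ vanishes continuously on $(-1,1)$. Its Riesz representation is therefore
$$\tilde h(w)=c\,\Im w+\int_{|t|\ge1}\frac{\Im w}{|w-t|^2}\,d\nu(t)+\sum_jG(w,w_j),$$
with $c\ge0$ and $\nu\ge0$. The $w_j$ are images of eigenvalues. Since $|\operatorname{artanh}w|\le\operatorname{artanh}|w|$ for $|w|<1$, they satisfy $|w_j|\ge\rho:=\tanh(\pi r/2)$. Comparing term by term, and using (3) for the sum, we obtain
$$\partial_y\tilde h(0)\le(Y\rho^{-2}+Y^{-1})\,\tilde h(iY)\qquad(Y>0).$$
Take $Y=\tan(\pi y_0/2)$, which lies in $[1,14\kappa/\pi]$. The factor in parentheses increases for $Y\ge1$, so (6) yields
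$$|\Theta'(0)|+1\le2\pi\Big(\frac{14\kappa}{\pi\rho^2}+\frac{\pi}{14\kappa}\Big)\le\frac{28\kappa}{\rho^2}+1.$$
Together with (4), this is the first assertion. For $\delta\le1/10$, convexity gives $r\le\frac2\pi\cdot10\delta\operatorname{artanh}(0.532)<4\delta$. ∎

For two interfaces we use standard identities for dissipative operators (cf. [7]). The resolvent of $\mathcal K$ is of trace class. By Lidskii's theorem [11, Chapter 3], the trace of a trace class operator $T$ is the sum of its eigenvalues $t_j$, and $\det(1+T)=\prod(1+t_j)$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Proposition 2.2.** Let $z_j$ be the eigenvalues of $\mathcal K$, with algebraic multiplicity, and let $X(z)=(\mathcal K-z)^{-1}\chi$. Then
$$\Sigma:=\sum_j\frac{\Im z_j}{|z_j|^2}=\|X(0)\|_2^2\ge\delta^{-2},\tag{7}$$
and, for $z\in\mathbb C_+\setminus\operatorname{Spec}(\mathcal K)$,
$$2\sum_jG(z,z_j)=\log\det\big(1+4\,\Im z\,X(z)X(z)^*\big).\tag{8}$$

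*Proof.* For (7), take the trace of $-\Im\mathcal K^{-1}=X(0)X(0)^*$ and note that $X(0)\chi\psi=-i\psi$. For (8), the operator $C=1+2i\,\Im z\,(\mathcal K-z)^{-1}$ has determinant $\prod(z_j-\bar z)/(z_j-z)$. The resolvent identity gives $CC^*=1+4\,\Im z\,X(z)X(z)^*$. ∎

**Theorem 2.3.** If $R=(0,a)\cup(b,1)$ with $a<b$, and $\delta\le10^{-5}$, then $\operatorname{dist}(0,\operatorname{Spec}(\mathcal K))\le152\sqrt\delta$.

*Proof.* Since $152\sqrt\delta<1$, it suffices to bound $r=\min\{1,\operatorname{dist}(0,\operatorname{Spec}(\mathcal K))\}$. After a reflection we may assume $\|\psi\|^2_{L^2(0,b)}\ge1/2$.

Restrict the problem to $(0,b)$, imposing at $b$ the real boundary condition that $\psi$ satisfies there. The restriction of $\psi$ has localization measure at most $\sqrt2\,\delta$. By Theorem 2.1, the restricted $\mathcal K$ has an eigenpair $(z_*,u)$ with $|z_*|\le6\delta$. We may assume $|z_*|\le r/2$, since otherwise $r\le12\delta$.

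Let $\mathcal H_I$ be the selfadjoint realization of $\mathcal H$ on $I=(a,b)$, with the Dirichlet condition at $a$ and the above condition at $b$. Denote its eigenvalues by $\nu_k$, and put
$$M=\sum_k(1+\nu_k^2)^{-1}.$$
We show that $M$ bounds $\Sigma$ from above, and that $z_*$ is an approximate eigenvalue of $\mathcal K$ with error exponentially small in $M$.

*Step 1: the bound on $\Sigma$.* Decouple $\mathcal K$ by imposing the boundary conditions of $\mathcal H_I$ on both sides of $a$ and $b$. At $z=2i$, the original and decoupled resolvents have norm at most $1$, and their difference has rank at most $2$. Hence $\|X(2i)\|_2\le\sqrt M+\sqrt8$, and (8) gives $\sum G(2i,z_j)\le8(M+8)$. Since $|z_j|\ge r$, (3) implies
$$\Sigma\le10(M+8)/r^2.\tag{9}$$

*Step 2: growth across $I$.* Let $\zeta=z_*-i$, so that $1/2\le|\Im\zeta|\le1$. The resolvent $\mathcal R=(\mathcal H_I-\zeta)^{-1}$ has kernel $v(\min\{x,y\})\,u(\max\{x,y\})$, where $v$ solves $\mathcal Hv=\zeta v$. Set $Kf=u\int_Ivf$. Then $\mathcal V=\mathcal R-K$ is the trace class Volterra operator
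$$\mathcal Vf(x)=v(x)\int_x^buf-u(x)\int_x^bvf.$$
By Lagrange's identity, $\|\mathcal V\|_2=d\,\|u\|_{L^2(I)}$, where $d$ is the distance in $L^2(I)$ from $v$ to the span of $u$.

Take $t=i|\Im\zeta|/2$. The normal operator $1-t\mathcal R$ has an inverse of norm at most $2$. Since $|\nu_k-\zeta|\le\frac32|\nu_k+i|$, its eigenvalues have squared moduli
$$1-\frac{3|\Im\zeta|^2}{4|\nu_k-\zeta|^2}\le1-\frac1{12(1+\nu_k^2)}.$$
A Volterra operator has no nonzero eigenvalues, and $K$ has rank one. Therefore
$$1=\det(1-t\mathcal V)=|\det(1-t\mathcal R)|\,\big|\det\big(1+t(1-t\mathcal R)^{-1}K\big)\big|\le e^{-M/24}(1+\|K\|).$$
As $\|\mathcal R\|\le2$, we conclude that
$$d\,\|u\|_{L^2(I)}\ge\|\mathcal V\|\ge e^{M/24}-3.\tag{10}$$

*Step 3: an approximate eigenvector.* Choose a unit vector $f\in L^2(I)$ with $\int uf=0$ and $\int vf=d$. Then $\mathcal Vf$ has zero Cauchy data at $b$, and the Cauchy data of $-du$ at $a$. Extend it by $0$ on $(b,1)$ and by $-du$ on $(0,a)$. The resulting function $\phi$ lies in the domain of $\mathcal K$, and $(\mathcal K-z_*)\phi=f$. Thus $\|X(z_*)\|\ge d\,\|u\|_{L^2(0,a)}$.

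By (2), $\Im z_*\,\|u\|^2_{L^2(0,a)}=(1-\Im z_*)\|u\|^2_{L^2(I)}$. Using (8), (10) and the inequality $(x+3)^2\le10(1+2x^2)$, we get
$$2\sum_jG(z_*,z_j)\ge\log\big(1+2d^2\|u\|^2_{L^2(I)}\big)\ge M/12-3.$$
On the other hand, $|z_j-z_*|\ge|z_j|/2$, so by (3) the left side is at most $16\,\Im z_*\,\Sigma$. With (9) this gives
$$M/12-3\le960\,\delta\,(M+8)/r^2.$$
If $M\ge80$, the left side is at least $(M+8)/24$, and so $r^2\le23040\,\delta<152^2\delta$. If $M<80$, then (7) and (9) give $r\le30\delta$. ∎

## 3. A Template for Constructing Potentials

We design transfer matrices first and recover potentials afterwards. A *chain* is a finite product of the following elements, acting on column vectors $(p,u)$:

- a constant matrix in $SL_2(\mathbb R)$;
- a *point mass* $B_w(\zeta)=\begin{pmatrix}1&w\zeta\\0&1\end{pmatrix}$ with $w\ge0$;
- a *line* $W_L(\zeta)=\begin{pmatrix}\cos L\zeta&\sin L\zeta\\-\sin L\zeta&\cos L\zeta\end{pmatrix}$ with $L>0$, which multiplies $p\mp iu$ by $e^{\pm iL\zeta}$.

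Across these elements, $\dot pu-p\dot u$ increases by $0$, $wu^2$ and $L(p^2+u^2)$, respectively. In view of (2), we call this increase the *mass* in the element.

A *model* for $R$ assigns a chain to each interval into which $\partial R$ divides $\Omega$. Evaluate the chains at $z$ inside $R$ and at $\zeta$ outside $R$. Propagate the vector $(0,1)$ from left to right, and let $\Delta(z,\zeta)$ be the final value of $p$.

We require that $\Delta(0,0)=0$ and that the total mass at $(0,0)$ be positive. Let $\delta_\Delta^2$ be the fraction of this mass lying outside $R$. By the definition of mass,
$$\delta_\Delta^2=\frac{\partial_\zeta\Delta}{\partial_z\Delta+\partial_\zeta\Delta}(0,0),\tag{11}$$
and the denominator is nonzero.

**Proposition 3.1.** Suppose a model for $R$ has $\Delta(z,z-i)\neq0$ on a compact set $Z$, and let $s,\varepsilon>0$. Then there is a piecewise constant $V\ge0$ such that $-d^2/dx^2+V$ has an eigenpair $(\lambda,\psi)$ with $\delta(\psi,R)<\delta_\Delta+\varepsilon$ and $\operatorname{Spec}(\mathcal K)\cap Z=\emptyset$.

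*Proof.* Write the equation $u''=(s\zeta-q)u$ in the variables $(-ku,\,u'/k)$. Call a matrix function *attainable* if, on every interval, it is the locally uniform limit as $k\to\infty$ of the transfer matrices for suitable real piecewise constant $q=q_k$. Products of attainable functions are attainable, by subdivision. So are locally uniform limits, by a diagonal argument.

For constant $q$ on an interval of length $l$, the transfer matrix is
$$\begin{pmatrix}\cos\xi l&-k^2\xi^{-1}\sin\xi l\\k^{-2}\xi\sin\xi l&\cos\xi l\end{pmatrix},\qquad\xi^2=q-s\zeta.$$
Given $w>0$ and $c\in\mathbb R$, take $q=\xi_k^2-sc$ with $\xi_kl\in2\pi\mathbb N$ and $\xi_k^2/k^2\to sl/(2w)$. Then
$$\xi l=\xi_kl-\frac{sl(\zeta+c)}{2\xi_k}+O(k^{-3}),$$
so the matrix tends to $B_w(\zeta+c)$. This remains true if $l$ is reduced by $k^{-4}$. On the remaining layer of width $k^{-4}$, the choice $q=c'k^6$ gives the limit $\begin{pmatrix}1&0\\c'&1\end{pmatrix}$.

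Letting $w\to0$ with $wc$ fixed, we see that all upper and lower shears are attainable, and these generate $SL_2(\mathbb R)$. By the Lie product formula, a line is a limit of products of point masses and their conjugates by a quarter turn. Hence every chain is attainable.

We thus obtain functions $q_k$ on $\Omega$ whose characteristic functions $\Delta_k(z,\zeta)=-ku(1)$ converge to $\Delta$ locally uniformly in $\mathbb C^2$. The real function $\Delta(x,x)$ has a simple zero at $0$, so $\Delta_k(x_k,x_k)=0$ for some real $x_k\to0$. Put
$$V=\|q_k\|_\infty-q_k,\qquad\lambda=\|q_k\|_\infty-sx_k.$$
Then $\lambda$ is a Dirichlet eigenvalue. By (2), $\delta(\psi,R)^2$ is given by (11) for $\Delta_k$ at $(x_k,x_k)$. The eigenvalues of $\mathcal K$ are the zeros of $\Delta_k(x_k+z,\,x_k+z-i)$. Both conclusions follow for large $k$. ∎

The chains we need come from two classical facts of ladder network synthesis, which go back to Cauer and Darlington (cf. [2]).

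**Proposition 3.2.**

**(i)** Let $P=p-iu$ be a nonconstant monic polynomial with zeros $\sigma_j\in\mathbb C_+$, where $p$ and $u$ are real polynomials. If $0\le\alpha\le1/\sum\Im\sigma_j$, some chain takes $(0,1)$ to $(p-\alpha zu,\,u)$. Some chain has first row $(u,p)$. If $p(0)=0$, then
$$p'(0)/u(0)=\sum\Im\sigma_j/|\sigma_j|^2.\tag{12}$$

**(ii)** Let $P_0,P_1$ be polynomials with $\deg P_1<\deg P_0$. Suppose $\Im(P_1\overline{P_0})=1$ on $\mathbb R$ and $\Im(P_0/P_1)<0$ in the lower half-plane. Then $(P_1,P_0)=(1,-i)\,T$ for a chain $T$ whose rightmost factor is $B_w$, where $w=\lim_{z\to\infty}P_0/(zP_1)$.

*Proof.* (i) The function $m=p/u$ satisfies $(m-i)/(m+i)=P/P^\#$, so it maps $\mathbb C_+$ into itself. Euclid's algorithm gives a finite continued fraction
$$m=w_1z+c_1-\frac1{w_2z+c_2-\cdots}$$
with $w_j>0$, $c_j\in\mathbb R$ and $w_1=1/\sum\Im\sigma_j$. Replacing $w_1$ by $w_1-\alpha$ yields a chain that takes $(0,1)$ to a coprime pair with ratio $m-\alpha z$. An initial diagonal matrix fixes the scalar factor.

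Interchanging the diagonal entries of a matrix reverses products and preserves the three types of element. Applied to the chain for $\alpha=0$, it gives the first row $(u,p)$. Finally, both sides of (12) equal $\Im(P'/P)(0)$.

(ii) The hypotheses give $P_0/P_1=wz+c+O(1/z)$ with $w>0$, and $\Im(P_0/P_1)=-|P_1|^{-2}$ on $\mathbb R$. If $P_1$ is constant, then $(P_1,cP_1)=(1,-i)S$ with $S\in SL_2(\mathbb R)$, and we take $T=SB_w$.

Otherwise $c$ is real, and $P_2=(wz+c)P_1-P_0$ has lower degree than $P_1$. The function $P_2/P_1$ is bounded and analytic in the lower half-plane. Its imaginary part is positive on $\mathbb R$, and hence below it. Thus $P_1,P_2$ satisfy the hypotheses in place of $P_0,P_1$, and
$$(P_1,P_0)=(P_2,P_1)\begin{pmatrix}0&-1\\1&c\end{pmatrix}B_w(z).$$
Induction on the degree completes the proof. ∎

## 4. Three Realizations of the Template

Each example below, combined with Proposition 3.1, proves one lower bound of Theorem 1.1. Since $\operatorname{Spec}(\mathcal K)\subset\mathbb C_+$, it is enough to exclude zeros of $\Delta(z,z-i)$ from subsets of the closed upper half-plane.

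**Example 4.1 (One End Interval).** By reflection we may take $R=(0,a)$. As in the extremal matrices of [4], we use a single eigenvalue of high multiplicity.

Let $0<\delta<\delta^*$, and let $n$ be the largest odd integer not exceeding $1/\delta$. Put $P=p-iu=(z-in\delta^2)^n$. Assign to $R$ the chain of Proposition 3.2(i) with $\alpha=1$, and to its complement the point mass $B_1$. Then
$$\Delta(z,\zeta)=p(z)+(\zeta-z)u(z),\qquad\Delta(z,z-i)=P(z).$$
Since $n$ is odd, $p(0)=0$. By (11) and (12), $\delta_\Delta=\delta$. The only zero of $P$ has modulus $n\delta^2>\delta(1-2\delta)$. Letting $\delta\to\delta^*$ proves the lower bound in (a).

The second example attaches a weakly coupled line and a second cavity to a system like the first. The second cavity is tuned to cancel the eigenvalues of the first one near $0$. The following proposition does the tuning.

**Proposition 4.2.** Let $0<r\le1/20$. There is a $\gamma\in(0,10r^2]$ with the following property. Put $n=\lfloor1/(6\gamma)\rfloor$, and for odd $N$ put
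$$M=20rN,\qquad\beta=1/M,\qquad\alpha=1-\beta.$$
For all large odd $N$ there are points $\sigma_1,\dots,\sigma_n$ and a nonconstant monic polynomial $Q_1$ such that:

- each $\sigma_k$ tends to $i\gamma$ as $N\to\infty$;
- the zeros of $Q_1$ lie in $\mathbb C_+$, and $Q_1(0)\in i\mathbb R$;
- with $P=(z-i/2)\prod_{k=1}^n(z-\sigma_k)(z+\bar\sigma_k)$, the function
$$D=PQ_1-e^{-M(1+iz)}(\alpha P+\beta P^\#)Q_1^\#$$
vanishes in $H=\{|z|\le1/3,\ \Im z\ge0\}$ only at $ir$.

*Proof.* Implied constants may depend on $r$, but not on $N$ or the $\sigma_k$. Logarithms are principal. For $|z|<r$ let
$$\Psi(z)=1+iz+\frac1{20r}\log\frac{ir-z}{ir+z}.$$
On $[0,r)$ the function $\Psi(iy)$ has negative derivative and falls from $1$ to $-\infty$. Let $\gamma$ be its zero. Since $\log\frac{r+y}{r-y}\ge2y/r$, we have $\gamma\le10r^2$. Fix a closed disk $\mathcal D\subset\{|z|<r\}\cap\mathbb C_+$, centered at $i\gamma$, on which $\Psi$ is injective.

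*Step 1: a linear problem.* For $\sigma\in\mathcal D^n$ set $\widetilde P=\prod(z-\sigma_k)(z+\bar\sigma_k)$ and
$$g=e^{-M(1+iz)}\Big(\alpha\frac{\widetilde P}{\widetilde P^\#}+\beta\,\frac{z+i/2}{z-i/2}\Big).$$
This function is analytic on $H$, where $|g|\le5e^{-2M/3}$.

Let $Q_0=(z-ir)^N$. On polynomials $q$ of degree at most $N$, use the norm $\|q\|=\sup_{\mathbb R}|q/Q_0|$. By the maximum principle, $|q^\#|\le\|q\|\,|Q_0^\#|$ in $\mathbb C_+$. Let $\mathcal C$ be the circle with diameter $[4ir^2,i/4]$. On and outside $\mathcal C$,
$$\Big|\frac{Q_0^\#}{Q_0}\Big|\le\Big(\frac{1+4r}{1-4r}\Big)^N\le e^{10rN}=e^{M/2}.$$
Consequently $f_q=gq^\#/Q_0$ is $O(e^{-M/6}\|q\|)$ on $\mathcal C$ and on $\partial H$.

Write $f_q=f_q^-+f_q^+$, where $f_q^-$ is the principal part at $ir$. By Cauchy's formula on $\mathcal C$, the function $f_q^-$ obeys the same bound on $\partial H$ and in the closed lower half-plane. By the maximum principle, $f_q^+$ obeys it on $H$.

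The real-linear map $q\mapsto Q_0f_q^-$ takes values in polynomials of degree less than $N$, and it has norm $O(e^{-M/6})$. For large $N$, the equation
$$Q=Q_0(1+f_Q^-)\tag{13}$$
therefore has a unique solution. This solution is monic, has $\|Q\|\le2$, and depends continuously on $\sigma$. Its zeros lie in $\mathbb C_+$ by (13). Moreover,
$$Q-gQ^\#=Q_0(1-f_Q^+),\tag{14}$$
which vanishes in $H$ only at $ir$.

Let $f^\dagger(z)=\overline{f(-\bar z)}$. Since $g^\dagger=g$ and $Q_0^\dagger=-Q_0$, uniqueness gives $Q^\dagger=-Q$. Hence $(f_Q^\pm)^\dagger=f_Q^\pm$ and $Q(0)\in i\mathbb R$.

*Step 2: making $\widetilde P$ divide $Q$.* On $\{|z|<r\}\cap\mathbb C_+$ define
$$\Xi_\sigma=\log M+\log\frac{i-2z}{i+2z}+\log\frac{1-f_Q^+}{1+(f_Q^-)^\#}.$$
We have $\widetilde P(\sigma_k)=0$, and $N$ is odd. So (13) and (14) show that $Q(\sigma_k)=0$ exactly when
$$\exp\big(M\Psi(\sigma_k)+\Xi_\sigma(\sigma_k)\big)=-1.$$
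Since $\Xi_\sigma=O(\log M)$, the map with components
$$\sigma\longmapsto\Psi^{-1}\Big(\frac{(2k-1)\pi i-\Xi_\sigma(\sigma_k)}M\Big),\qquad k=1,\dots,n,$$
is, for large $N$, a continuous map of $\mathcal D^n$ into itself. Its components are $i\gamma+O(M^{-1}\log M)$. By Brouwer's theorem it has a fixed point.

At the fixed point, $M\Psi+\Xi_\sigma$ equals $(2k-1)\pi i$ at $\sigma_k$. By symmetry it equals $-(2k-1)\pi i$ at $-\bar\sigma_k$. These $2n$ points are therefore distinct zeros of $Q$. Put $Q_1=Q/\widetilde P$. Then $D=(z-i/2)(Q-gQ^\#)$, and all the assertions follow. ∎

**Example 4.3 (Two End Intervals).** Let $R=(0,a)\cup(b,1)$ and $\delta^*\le3/40$. Apply Proposition 4.2 with $r=\sqrt{\delta^*/30}$, and write $P=p-iu$ and $Q_1=p_1-iu_1$. The sum of the imaginary parts of the zeros of $P$ tends to $1/2+2n\gamma\le5/6$. For large $N$, Proposition 3.2(i) thus permits the following model.

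- On $(0,a)$, use a chain taking $(0,1)$ to $(p-\alpha zu,u)$.
- On $(a,b)$, apply $B_\alpha$, then $\operatorname{diag}(\beta^{-1/2},\beta^{1/2})$, then $W_{M/2}$.
- On $(b,1)$, use a chain with first row $(u_1,p_1)$.

With $\hat p=p+\alpha(\zeta-z)u$, we find
$$-2i\sqrt\beta\,\Delta=e^{iM\zeta/2}(\hat p-i\beta u)Q_1-e^{-iM\zeta/2}(\hat p+i\beta u)Q_1^\#.$$
At $\zeta=z-i$, the two factors in parentheses are $P$ and $\alpha P+\beta P^\#$. Hence $\Delta(z,z-i)$ has the same zeros as $D$, and has none with $|z|<r$ and $\Im z\ge0$.

Both $P(0)$ and $Q_1(0)$ are imaginary, so $p(0)=0$ and $\Delta(0,0)=0$. The mass outside $R$ is $(\alpha+M\beta/2)u(0)^2\le\frac32u(0)^2$. The mass up to and including $B_\alpha$ is $p'(0)u(0)$. By (12),
$$p'(0)/u(0)\longrightarrow2+2n/\gamma>1/(6\gamma^2).$$
For large $N$ it follows that $\delta_\Delta<3\gamma\le30r^2=\delta^*$. Therefore $\omega(\delta^*,R)\ge r$, which is the lower bound in (b).

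**Example 4.4 (Disconnected Complement).** Now some component $J$ of $R$ has an interval of $\Omega\setminus R$ on each side. We use these three intervals and assign the identity to all others.

The construction follows Darlington's insertion-loss method [2]. We prescribe a characteristic polynomial $E$ with no zeros in the strip $0\le\Im z\le1$. We then reflect one zero of a spectral factor $F$, which creates a localized state and leaves $E$ unchanged.

Given $\eta\in(0,1)$, put $\gamma=\eta^2/2$ and $\rho=1-\gamma^2/4$. For large $N$ define
$$w_j=2i\sqrt{1-\rho e^{2\pi ij/N}},\qquad E=(z-2i)^N,\qquad F=(z+i\gamma)\prod_{j=1}^{N-1}(z-w_j),$$
using principal square roots. Note that $w_0=i\gamma$.

With $c=(4\rho)^{N/2}$, the points $\pm w_j$, $0\le j<N$, are the roots of $(z^2+4)^N=c^2$. Since $\bar w_j=-w_{N-j}$,
$$EE^\#-FF^\#=c^2.$$
By the maximum principle, $|F|<|E|$ in the closed lower half-plane. Therefore
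$$P_0=(E+F)/c,\qquad P_1=i(E-F)/c$$
satisfy the hypotheses of Proposition 3.2(ii).

Summing the binomial series over the roots of unity gives $\sum_{j=0}^{N-1}w_j=2iN(1+O(\rho^N))$. Hence $P_1/P_0\sim\theta/z$ at infinity, where $\theta=\gamma+O(N\rho^N)$. The chain $T$ of Proposition 3.2(ii) thus has rightmost factor $B_{1/\theta}$, and $1/\theta>1$. Also,
$$\frac{F(0)}{E(0)}=-\prod_{j=0}^{N-1}\frac{w_j}{2i}=-\sqrt{1-\rho^N},\qquad\text{so}\qquad|P_0(0)|\le\rho^{N/2}.\tag{15}$$

The model is as follows.

- To the left of $J$, use $B_1$.
- On $J$, use $T$ with its factor $B_{1/\theta}$ replaced by $B_{1/\theta-1}$.
- To the right of $J$, use $W_L$ with $L=N/\eta$, followed by a rotation chosen so that $\Delta(0,0)=0$.

The vector leaving $J$ is $T(z)$ applied to $(\zeta-z,1)$. At $(0,0)$ the total mass is at least $1/\theta$, and the mass outside $R$ is $1+L|P_0(0)|^2$. By (15),
$$\delta_\Delta^2\le\theta\,(1+N\rho^N/\eta)\longrightarrow\eta^2/2.$$

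At $\zeta=z-i$, the vector leaving $J$ has $p-iu=2E/c$ and $p+iu=2F^\#/c$. For a real $\vartheta$ determined by the rotation,
$$c\,\Delta(z,z-i)=e^{iL(z-i)+i\vartheta}E(z)+e^{-iL(z-i)-i\vartheta}F^\#(z).$$
For $0\le\Im z\le1-\eta$ we have $|F^\#|\le|E^\#|\le3^N|E|$. The ratio of the moduli of the two exponentials is at least $e^{2L\eta}=e^{2N}>3^N$. So $\Delta(z,z-i)$ has no zeros in this strip. Proposition 3.1, applied with $Z=\{|\Re z|\le1/\eta,\ 0\le\Im z\le1-\eta\}$, proves (c).

This completes the proof of Theorem 1.1.

**Remark 4.5 (Related Mechanisms).** Froese and Herbst [6] observed that resonances of two widely separated potentials are repelled from energies at which a reflection coefficient vanishes. The lines in Examples 4.3 and 4.4 likewise act as nearly reflectionless absorbers. The additional requirement here is that the selfadjoint problem retain a localized eigenvector. Chains of point masses and shears are the Stieltjes strings of classical spectral theory (cf. [8]), with the signs of the shears left free.

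## 5. Concluding Remarks

For Sturm–Liouville operators and $\delta^*\le1/10$, the exit test of [10, Algorithm 1] becomes valid for every $s$ when $R$ is an end interval, provided the search radius is enlarged from $s\delta^*$ to $4s\delta^*$. For two end intervals and small $\delta^*$, a radius of order $s\sqrt{\delta^*}$ is necessary and sufficient. When $\Omega\setminus R$ is disconnected, no radius smaller than $s$ is safe without further information about the operator.

These statements concern the existence of a candidate eigenvalue, and not the post-processing of its eigenvector. The potentials in Section 4 are large, have many steps and are tuned to $s$, so they do not suggest that failure is typical.

We have not optimized the constants, and those in Theorem 2.3 are crude. We do not know whether $\omega(\delta^*,R)/\delta^*\to1$ as $\delta^*\to0$ for an end interval. That would make (1) asymptotically exact in that case.
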